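# A PRIORI ERROR ESTIMATES FOR POD IN LINEAR-QUADRATIC OPTIMAL CONTROL WITHOUT OPTIMAL SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study POD Galerkin approximations of linear-quadratic parabolic control problems with a symmetric, time-independent operator and convex control constraints. The estimate of Hinze and Volkwein bounds the control error by the neglected POD eigenvalues if the snapshots belong to the optimal control. We remove this hypothesis for the usual basis update, which adds the state and adjoint of each reduced optimal control to the snapshots. From any initial control, and without line search or trust region, the error after $k$ updates is at most $C\varepsilon+Cq^k$, where $\varepsilon$ bounds the POD truncation errors and $q<1$. If the control operator has $r\in(0,1]$ additional orders of spatial regularity and the eigenvalues of the elliptic operator grow like $i^\beta$, the second term improves to $(Ck^{-r\beta})^k$. This order is optimal in the worst case when the final state is observed. For distributed controls, a variant with fixed rank and sufficiently long fixed memory reaches the bound for optimal snapshots, up to a constant factor and a fixed number of additional modes.

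*Mathematics Subject Classification.* 35K90, 49M41, 49N10, 65M15.

*Key words and phrases.* Optimal control, proper orthogonal decomposition, basis update, a priori error estimates, superlinear convergence.

## 1. Introduction

Proper orthogonal decomposition (POD) builds a Galerkin space from trajectories of the system to be reduced. In optimal control this is circular: the relevant trajectories belong to the optimal control, which the reduced model is supposed to find.

The same circle appears in the error analysis. Hinze and Volkwein [11, Theorem 4.7 and Remark 4.8] proved that the optimal control $\bar u$ of an abstract linear-quadratic problem and its POD approximation $\bar u^\ell$ satisfy

$$\sigma\|\bar u-\bar u^\ell\|\le\|\mathcal B^\star(p(\bar u)-p^\ell(\bar u))\|.$$

Here $\sigma$ is the control weight, $\mathcal B$ is the control operator, and $p$, $p^\ell$ are the full and reduced adjoints. By [11, Proposition 4.9], the right-hand side is bounded in terms of the neglected POD eigenvalues if the ensemble contains the state and adjoint *of $\bar u$* and their time derivatives. Later work removed the time derivatives (see [18, 10, 6]), but the resulting eigenvalue bounds still use the optimal snapshots. The survey [9] points out the lack of an a priori analysis for other snapshots.

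In practice one starts from an arbitrary control and updates the basis, as proposed by Afanasiev and Hinze [2]. We prove that this recovers the eigenvalue bound, and we determine how fast it does so. The setting is that of [11]: a Gelfand triple $V\subset H\subset V'$, a symmetric coercive operator $A$, a closed convex set of admissible controls, and no time discretization.

**Main result:** Let $u_0$ be any control. Let $u_{k+1}$ solve the reduced problem whose POD basis $\{\psi_i\}$ is computed in $H$ from the states and adjoints of $u_0,\dots,u_k$. Truncate each basis so that its eigenvalues satisfy $\sum_{i>\ell}\lambda_i\|\psi_i\|_V^2\le\varepsilon^2$.

a) With an explicit $q<1$ and no further assumptions (Theorem 4.4),
$$\|\bar u-u_k\|\le C\varepsilon+Cq^k\|\bar u-u_0\|.$$

b) If $\mathcal B$ maps boundedly into $L^2(0,T;[V',H]_r)$ with $0<r\le1$, and the eigenvalues of $A$ satisfy $\mu_i\ge c_0i^\beta$, then (Theorem 4.9)
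$$\|\bar u-u_k\|\le C\varepsilon+\big(Ck^{-r\beta}\big)^k\|\bar u-u_0\|.$$

c) Suppose that the final state is observed. Then the linear rate in a) cannot be replaced by a superlinear one in general. For every $A$ with $\mu_i\asymp i^\beta$, the exponent $r\beta$ in b) is the best possible one for that class of control operators (Example 1).

d) Let $r=1$, and compute the POD in $V$ with a fixed rank $\ell$ from the last $m$ controls only. There are $m$ and $n$, independent of $\ell$ and $u_0$, such that for all $\ell\ge n$ (Theorem 4.11)
$$\|\bar u-u_k\|\le C\Big(\sum_{i>\ell-n}\bar\lambda_i\Big)^{1/2}+C\,2^{-k/(2m)}\|\bar u-u_0\|.$$
Here $\bar\lambda_i$ are the POD eigenvalues of the optimal state and adjoint.

Parts a)–c) also hold for the POD of [11] with adjoint snapshots included, whenever the snapshots have the regularity that it needs. For $u_0=\bar u$ the second terms vanish and the known eigenvalue bound returns, with a larger constant. The constants deteriorate as $\sigma\to0$.

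The closest earlier result is due to Kartmann and Volkwein [12, Theorem 14]. They prove convergence of this update for problems without control constraints and for untruncated POD spaces. They allow time-dependent nonsymmetric operators, which we do not consider. To our knowledge, neither a rate nor a bound on the effect of truncation was known.

There are other ways of dealing with nonoptimal snapshots. These include trust regions [4], a posteriori estimates [20], optimality system POD [14, 13], and snapshots obtained from a coarse solution of the optimality system [3].

Several of our arguments adapt known ideas. The descent estimate in Lemma 4.2 is of the type used for variable metric gradient methods [21]. Determinants are used to analyze greedy algorithms in [8] and quasi-Newton methods in [16], and our version is an operator form of the elliptical potential lemma [1]. Example 1 adapts the tridiagonal construction in [15, Section 2.1].

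Section 2 states the control problem. Section 3 describes the POD scheme and the basis update. The error estimates are proved in Section 4, and Section 5 contains two examples that show their limits.

## 2. The linear-quadratic control problem

Let $V$ and $H$ be real, separable, infinite-dimensional Hilbert spaces. We assume that the embedding $V\subset H$ is dense and compact, with $\|\phi\|_H\le c_V\|\phi\|_V$. We write $a$ for the inner product of $V$ and $A:V\to V'$ for the associated operator.

There is an orthonormal basis $\{\varphi_i\}$ of $H$ with $A\varphi_i=\mu_i\varphi_i$ and $0<\mu_1\le\mu_2\le\dots\to\infty$. The norms $\|\phi\|_{H_s}^2=\sum_i\mu_i^s\langle\phi,\varphi_i\rangle_H^2$ define a scale of spaces with $H_1=V$, $H_0=H$ and $H_{-1}=V'$. For fixed $T>0$ we abbreviate $L^2(Y)=L^2(0,T;Y)$ and set

$$W(0,T)=\{\phi\in L^2(V):\phi_t\in L^2(V')\}\subset C([0,T];H).$$

Let $\mathcal U$ be a real Hilbert space, whose norm and inner product are written without index. Let $\mathcal U_{\mathsf{ad}}\subset\mathcal U$ be nonempty, closed and convex, and let $\mathcal B:\mathcal U\to L^2(V')$ be linear and bounded. We are given $y_\circ,z_2\in H$, $z_1\in L^2(H)$, and weights $\alpha_1,\alpha_2\ge0$, $\sigma>0$ with $\alpha_1+\alpha_2>0$. The state $y=y(u)$ and the adjoint $p=p(u)$ are the unique solutions in $W(0,T)$ of

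$$\begin{aligned}y_t+Ay&=\mathcal Bu,&y(0)&=y_\circ,\\-p_t+Ap&=\alpha_1(z_1-y),&p(T)&=\alpha_2(z_2-y(T));\end{aligned}\tag{2.1}$$

see [7]. The control problem is

$$\min_{u\in\mathcal U_{\mathsf{ad}}}\ \hat J(u)=\frac{\alpha_1}2\|y(u)-z_1\|_{L^2(H)}^2+\frac{\alpha_2}2\|y(u)(T)-z_2\|_H^2+\frac\sigma2\|u\|^2.\tag{$\hat{\mathbf P}$}$$

The gradient of $\hat J$ is $G(u)=\sigma u-\mathcal B^\star p(u)$. The unique solution $\bar u$ is characterized by $\langle G(\bar u),u-\bar u\rangle\ge0$ for all $u\in\mathcal U_{\mathsf{ad}}$.

On $W(0,T)$ we define

$$\begin{aligned}
b_0(\phi,\psi)&=\int_0^T\langle\phi_t,\psi\rangle_{V',V}\,\mathrm dt+\langle\phi(0),\psi(0)\rangle_H\\
&=-\int_0^T\langle\psi_t,\phi\rangle_{V',V}\,\mathrm dt+\langle\phi(T),\psi(T)\rangle_H,\\
b_1(\phi,\psi)&=\int_0^Ta(\phi,\psi)\,\mathrm dt,\qquad b=b_0+b_1,\\
\Theta(\phi,\psi)&=\alpha_1\langle\phi,\psi\rangle_{L^2(H)}+\alpha_2\langle\phi(T),\psi(T)\rangle_H,\\
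\Xi(\psi)&=\alpha_1\langle z_1,\psi\rangle_{L^2(H)}+\alpha_2\langle z_2,\psi(T)\rangle_H.
\end{aligned}\tag{2.2}$$

With $c_\Theta=\max\{\alpha_1c_V^2,2\alpha_2\}$ we have

$$|\phi|^2:=b(\phi,\phi)=\tfrac12\|\phi(0)\|_H^2+\tfrac12\|\phi(T)\|_H^2+\|\phi\|_{L^2(V)}^2,\qquad\Theta(\phi,\phi)\le c_\Theta|\phi|^2.$$

The system (2.1) states that, for all $\psi\in W(0,T)$,

$$b(y,\psi)=\int_0^T\langle\mathcal Bu,\psi\rangle_{V',V}\,\mathrm dt+\langle y_\circ,\psi(0)\rangle_H,\qquad b(\psi,p)=\Xi(\psi)-\Theta(y,\psi).\tag{2.3}$$

Let $y[v]=y(v)-y(0)$ and $p[v]=p(v)-p(0)$, where $0$ is the zero control, denote the linear parts of the two solution maps. Then $b(\psi,p[v])=-\Theta(y[v],\psi)$. The Hessian of $\hat J$ is $\sigma I+Q$, where $\langle Qv,\tilde v\rangle=\Theta(y[v],y[\tilde v])$. Testing the equation for $y[v]$ with $y[v]$ gives $|y[v]|\le\|\mathcal B\|\|v\|$. Hence

$$0\le Q\le LI,\qquad L:=c_\Theta\|\mathcal B\|^2.\tag{2.4}$$

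We put

$$\kappa=1+\frac L\sigma,\qquad\tau=\frac1{2\kappa},\qquad q=\sqrt{1-\tau^2}.$$

Some results use the following condition, in which $r\in[0,1]$:

$$\mathcal B\text{ is bounded from }\mathcal U\text{ to }L^2(H_{r-1}).\tag{$\mathbf B_r$}$$

Condition $(\mathbf B_0)$ always holds. Unless stated otherwise, $C\ge1$ is a generic constant that depends only on $T,c_V,\alpha_1,\alpha_2,\sigma$ and on the norms of $\mathcal B$ in the spaces in which it is assumed to be bounded.

**Lemma 2.1.** *Assume $(\mathbf B_r)$. Let $x$ be $y[v]$ or $p[v]$, and set $x_i(t)=\langle x(t),\varphi_i\rangle_H$. Then*

$$\sum_{i=1}^\infty\Big(\mu_i^{1+r}\|x_i\|_{L^2}^2+\mu_i^{r-1}\|x_i'\|_{L^2}^2\Big)\le C\|v\|^2.$$

*Proof.* The pair $A^{r/2}y[v]$, $A^{r/2}p[v]$ solves (2.1) with vanishing $y_\circ,z_1,z_2$ and with source $A^{r/2}\mathcal Bv\in L^2(V')$. The claim is the standard $W(0,T)$ estimate for this pair. ☐

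## 3. The POD Galerkin scheme and its update

### 3.1. POD spaces

Let $Z$ be $H$ or $V$, and let $\mathcal V$ be a finite family of trajectories in $L^2(V)$, with repetitions allowed. Consider the operator

$$\mathcal R\psi=\sum_{x\in\mathcal V}\int_0^T\langle\psi,x(t)\rangle_Z\,x(t)\,\mathrm dt\qquad\text{on }Z.$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be its positive eigenvalues, with $Z$-orthonormal eigenvectors $\psi_i$. The POD space $V^\ell$ is the span of the first $\ell$ of these eigenvectors, or of all of them if there are fewer. We write $\mathcal P^\ell$ for the $Z$-orthogonal projection onto $V^\ell$. Among all spaces of dimension at most $\ell$, the space $V^\ell$ minimizes the sum of the squared $L^2(Z)$ projection errors of the trajectories; see [10].

The next identity is classical for $Z=V$ and due to Singler [18] for $Z=H$.

**Proposition 3.1.** *The $\psi_i$ belong to $V$, and*

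$$\varepsilon(\mathcal V,\ell)^2:=\sum_{i>\ell}\lambda_i\|\psi_i\|_V^2=\sum_{x\in\mathcal V}\|x-\mathcal P^\ell x\|_{L^2(V)}^2.\tag{3.1}$$

*In particular, $\varepsilon(\mathcal V,\ell)\to0$ as $\ell\to\infty$.*

*Proof.* The operator $\mathcal Yf=\sum_{x\in\mathcal V}\int_0^Tf_x(t)x(t)\,\mathrm dt$ is Hilbert–Schmidt from $L^2(0,T)^{\mathcal V}$ to $V$. Regarded as an operator into $Z$, it satisfies $\mathcal R=\mathcal Y\mathcal Y^*$. Its singular value decomposition provides an orthonormal basis $\{f_i\}$ of $(\ker\mathcal Y)^\perp$ with $\mathcal Yf_i=\sqrt{\lambda_i}\psi_i$. Thus $\psi_i\in V$, and both sums in (3.1) equal the squared Hilbert–Schmidt norm of $(I-\mathcal P^\ell)\mathcal Y$ as an operator into $V$. The case $\ell=0$ shows that the series converges. ☐

We call $\varepsilon(\mathcal V,\ell)$ the *truncation error*. For $Z=V$ its square is $\sum_{i>\ell}\lambda_i$. The ensemble is generated by finitely many *reference controls* $u$, in one of three ways.

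| Variant | $Z$ | Trajectories for each $u$ | Additional assumption |
|---|---|---|---|
| I | $H$ | $y(u),\ p(u)$ | none |
| II | $V$ | $y(u),\ p(u)$ | $(\mathbf B_1)$ |
| III | $V$ | $y(u),\ p(u),\ y(u)_t,\ p(u)_t$ | all four lie in $L^2(V)$ |

Variant III is the POD of [11] with adjoint snapshots included.

### 3.2. The reduced problem

Let $X\subset V$ be finite-dimensional and put $\mathbb X=H^1(0,T;X)$. We write $P$ and $R$ for the $H$- and $V$-orthogonal projections onto $X$. The operator $A_X:X\to X$ is defined by $\langle A_X\phi,\psi\rangle_H=a(\phi,\psi)$.

The Galerkin solutions $y^X(u),p^X(u)\in\mathbb X$ satisfy (2.3) for all $\psi\in\mathbb X$, with $y^X(u)$ in place of $y$ in both equations. Replacing $y(u)$ by $y^X(u)$ in $\hat J$ gives a functional $\hat J^X$ with gradient $G^X(u)=\sigma u-\mathcal B^\star p^X(u)$ and Hessian $\sigma I+Q^X$. Its minimizer over $\mathcal U_{\mathsf{ad}}$ is denoted by $\bar u^X$. As in [11], the controls are not discretized.

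The proof of (2.4) also gives $0\le Q^X\le LI$. Therefore the *gradient error* $D^X=G^X-G$ is affine, and its linear part $E^X=Q^X-Q$ satisfies

$$\|E^X\|\le L.\tag{3.2}$$

### 3.3. The gradient error at a reference control

For Variants I and III the following estimate is essentially known [11, 18, 10]. Variant II uses parabolic duality, as in finite element theory [19]. We give the proofs because the constant must not depend on the space.

**Proposition 3.2.** *Let $X=V^\ell$ be a POD space of Variant I, II or III. There is a constant $c_G$, with the same dependencies as $C$, such that every reference control $u$ satisfies*

$$\|D^X(u)\|\le c_G\,\varepsilon(\mathcal V,\ell).$$

*Proof.* We omit the argument $u$ and note that $D^X=\mathcal B^\star(p-p^X)$. Given $\chi,\tilde\chi\in\mathbb X$, put

$$\varrho=y-\chi,\qquad\vartheta=y^X-\chi,\qquad\rho=p-\tilde\chi,\qquad\theta=p^X-\tilde\chi.$$

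By (2.3), for all $\psi\in\mathbb X$,

$$b(\vartheta,\psi)=b(\varrho,\psi),\qquad b(\psi,\theta)=b(\psi,\rho)+\Theta(\varrho-\vartheta,\psi).\tag{3.3}$$

*Variant I.* Take $\chi=Py$ and $\tilde\chi=Pp$. Then $\varrho(t)$ and $\rho(t)$ are $H$-orthogonal to $X$ for all $t$. The two expressions for $b_0$ in (2.2) reduce (3.3) to

$$b(\vartheta,\psi)=b_1(\varrho,\psi),\qquad b(\psi,\theta)=b_1(\rho,\psi)-\Theta(\vartheta,\psi).\tag{3.4}$$

Testing with $\vartheta$ and $\theta$ gives $|\vartheta|\le\|\varrho\|_{L^2(V)}$ and $|\theta|\le\|\rho\|_{L^2(V)}+c_\Theta|\vartheta|$. Hence

$$\|p-p^X\|_{L^2(V)}\le2\|\rho\|_{L^2(V)}+c_\Theta\|\varrho\|_{L^2(V)},$$

and (3.1) applies.

*Variant II.* Keep the same $\chi,\tilde\chi$. Let $w,\zeta\in\mathbb X$ solve

$$w_t+A_Xw=\theta,\quad w(0)=0,\qquad-\zeta_t+A_X\zeta=\alpha_1w,\quad\zeta(T)=\alpha_2w(T).$$

Test these equations with $A_Xw$ and $A_X\zeta$, and use $\|w\|_H\le c_V^2\|A_Xw\|_H$. This gives

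$$\|A_Xw\|_{L^2(H)}^2+\|w(T)\|_V^2\le\|\theta\|_{L^2(H)}^2,$$

$$\|A_X\zeta\|_{L^2(H)}^2\le\alpha_1^2\|w\|_{L^2(H)}^2+\alpha_2^2\|w(T)\|_V^2\le c_\Theta^2\|\theta\|_{L^2(H)}^2.$$

Since $\Theta(\vartheta,w)=b(\vartheta,\zeta)$, equations (3.4) yield

$$\|\theta\|_{L^2(H)}^2=b(w,\theta)=b_1(\rho,w)-b_1(\varrho,\zeta).$$

For $\psi\in X$ we have $a(\varrho,\psi)=a(Ry-Py,\psi)=\langle Ry-y,A_X\psi\rangle_H$, and likewise for $\rho$. Together with $\|\rho\|_H\le\|p-Rp\|_H$, this gives

$$\|p-p^X\|_{L^2(H)}\le2\|p-Rp\|_{L^2(H)}+c_\Theta\|y-Ry\|_{L^2(H)}.$$

The claim follows from $(\mathbf B_1)$ and (3.1).

*Variant III.* Take $\chi=Ry$ and $\tilde\chi=Rp$. By (3.1), the $H^1(0,T;V)$ norms of $\varrho$ and $\rho$ are at most $\varepsilon=\varepsilon(\mathcal V,\ell)$. By (2.2), $|\varrho|\le C\varepsilon$ and $|b(\varrho,\psi)|+|b(\psi,\rho)|\le C\varepsilon|\psi|$. Testing (3.3) with $\vartheta$ and $\theta$ gives $|\vartheta|+|\theta|\le C\varepsilon$, and hence $\|p-p^X\|_{L^2(V)}\le C\varepsilon$. ☐

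### 3.4. The basis update

**Algorithm 3.3.** Choose one of the three variants, a control $u_0\in\mathcal U$, and a memory $m\in\mathbb N\cup\{\infty\}$. For $k=0,1,2,\dots$:

1. Compute $y(u_k)$ and $p(u_k)$.
2. Compute a POD space $X_k$ of some rank $\ell_k$ from the reference controls $u_j$, $\max\{0,k-m+1\}\le j\le k$. Let $\varepsilon_k$ be its truncation error.
3. Set $u_{k+1}=\bar u^{X_k}$.

The assumption of the chosen variant is understood to hold in every step. By Proposition 3.1, any positive tolerance for $\varepsilon_k$ can be met with a finite rank. The spaces $X_k$ need not be nested, and every step is accepted. We write $G_k,D_k,E_k$ for $G^{X_k},D^{X_k},E^{X_k}$, and we set

$$e_k=\|\bar u-u_k\|.$$

## 4. Error estimates for the controls

Let $F(u)=\hat J(u)-\hat J(\bar u)$. Strong convexity and the optimality of $\bar u$ give

$$\frac\sigma2\|w-\bar u\|^2\le F(w)\le\langle G(w),w-\bar u\rangle-\frac\sigma2\|w-\bar u\|^2\qquad\text{for }w\in\mathcal U_{\mathsf{ad}}.\tag{4.1}$$

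### 4.1. The general estimate

The first inequality below is the estimate of [11]. The second is a standard a posteriori bound; compare [20].

**Lemma 4.1.** *For every finite-dimensional $X\subset V$,*

$$\sigma\|\bar u-\bar u^X\|\le\|D^X(\bar u)\|,\tag{4.2}$$

$$\sigma^2\|\bar u-\bar u^X\|^2\le2\sigma F(\bar u^X)\le\|D^X(\bar u^X)\|^2.\tag{4.3}$$

*Proof.* Let $d=\bar u^X-\bar u$. The optimality conditions give $\langle G^X(\bar u^X),d\rangle\le0\le\langle G(\bar u),d\rangle$. Hence

$$\sigma\|d\|^2\le\langle G^X(\bar u^X)-G^X(\bar u),d\rangle\le-\langle D^X(\bar u),d\rangle,$$

which proves (4.2). By (4.1), $F(\bar u^X)\le-\langle D^X(\bar u^X),d\rangle-\frac\sigma2\|d\|^2$. Young's inequality and the lower bound in (4.1) give (4.3). ☐

From (4.2), (3.2) and Proposition 3.2 we obtain $e_{k+1}\le c_G\varepsilon_k/\sigma+(L/\sigma)e_k$. This is a contraction only if $\sigma>L$. To treat all $\sigma$ we use that $D_k$ is affine, so that it is small on the whole convex hull of the reference controls. This hull contains a damped sequence of controls that the algorithm never computes.

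**Lemma 4.2.** *Let $w\in\mathcal U_{\mathsf{ad}}$ satisfy $\|D^X(w)\|\le\delta$. Then $w^+=w+\tau(\bar u^X-w)$ satisfies*

$$F(w^+)\le q^2F(w)+\tau(1+\tau)\frac{\delta^2}\sigma.$$

*Proof.* Put $s=\bar u^X-w$ and $d=\bar u-w$. The Hessians of $\hat J$ and $\hat J^X$ lie between $\sigma I$ and $\kappa\sigma I$, and $\tau^2\kappa\sigma/2=\tau\sigma/4$. Young's inequality gives

$$\hat J^X(\bar u^X)-\hat J^X(w)\ge\langle G(w),s\rangle-\delta\|s\|+\frac\sigma2\|s\|^2\ge\langle G(w),s\rangle+\frac\sigma4\|s\|^2-\frac{\delta^2}\sigma.$$

Since $w+\tau d$ is admissible, (4.1) shows that the left-hand side is at most

$$\hat J^X(w+\tau d)-\hat J^X(w)\le\tau\Big(\langle G(w),d\rangle+\delta\|d\|+\frac\sigma4\|d\|^2\Big)\le-\tau F(w)+\tau\frac{\delta^2}\sigma.$$

Finally, $F(w^+)\le F(w)+\tau\big(\langle G(w),s\rangle+\frac\sigma4\|s\|^2\big)$. The three inequalities together give the claim. ☐

**Proposition 4.3.** *In Algorithm 3.3, let $0\le j\le k$, and suppose that $\|D_i(u_l)\|\le\delta$ whenever $j\le l\le i<k$. Then*

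$$e_k\le4\kappa^2\frac\delta\sigma+2\kappa^3q^{k-j}e_j.$$

*Proof.* The case $k=j$ is trivial, so let $k>j$ and put $\gamma=\delta/\sigma$. By (3.2),

$$\|D_j(\bar u)\|\le\sigma(\gamma+\kappa e_j).$$

Since $q^2\ge3/4$, this and (4.2) settle the case $k=j+1$.

Let $k\ge j+2$. Define $w_{j+1}=u_{j+1}$ and $w_{i+1}=w_i+\tau(u_{i+1}-w_i)$. Then $w_i$ is a convex combination of $u_{j+1},\dots,u_i$. Hence $w_i\in\mathcal U_{\mathsf{ad}}$ and $\|D_i(w_i)\|\le\delta$ for $j<i<k$.

By (3.2) and (4.2), $\|D_j(u_{j+1})\|\le\kappa\|D_j(\bar u)\|$. So (4.3) gives $\frac2\sigma F(w_{j+1})\le\kappa^2(\gamma+\kappa e_j)^2$. We apply Lemma 4.2 repeatedly and sum the geometric series:

$$\|w_{k-1}-\bar u\|^2\le\frac2\sigma F(w_{k-1})\le q^{2(k-j-2)}\kappa^2(\gamma+\kappa e_j)^2+(2+4\kappa)\gamma^2.$$

Thus $\|w_{k-1}-\bar u\|\le4\kappa\gamma+\kappa^2q^{k-j-2}e_j$. A last use of (4.2) and (3.2) gives

$$e_k\le\gamma+(\kappa-1)\|w_{k-1}-\bar u\|\le4\kappa^2\gamma+2\kappa^3q^{k-j}e_j.\qquad☐$$

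**Theorem 4.4.** *Let Algorithm 3.3 be run with $m=\infty$, with any of the three variants, and with arbitrary ranks. Then, for $0\le j<k$,*

$$\|\bar u-u_k\|\le\frac{4\kappa^2c_G}\sigma\max_{j\le i<k}\varepsilon_i+2\kappa^3q^{k-j}\|\bar u-u_j\|.\tag{4.4}$$

*Proof.* Combine Propositions 3.2 and 4.3. ☐

**Remark 4.5.** The truncation errors do not accumulate, and early ones are forgotten. Letting first $k$ and then $j$ tend to infinity in (4.4) shows that $\varepsilon_k\to0$ implies $u_k\to\bar u$. ◊

### 4.2. The superlinear estimate

We first bound the Hessian error $E^X$ by a product of two spatial approximation errors. We then show that these errors are small in geometric mean along the steps of the algorithm.

Fix $\mu\ge1$. Let $V_\mu$ be the space $V$ with the inner product $\langle\phi,\psi\rangle_\mu=a(\phi,\psi)+\mu\langle\phi,\psi\rangle_H$. The squared norm of its dual $V_\mu'$ weights the $i$-th eigenfunction coefficient by $(\mu+\mu_i)^{-1}$. On $W(0,T)$ we set

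$$\|\phi\|_{W_\mu}^2=\|\phi\|_{L^2(V_\mu)}^2+\|\phi_t\|_{L^2(V_\mu')}^2,\qquad|\phi|_\mu^2=|\phi|^2+\mu\|\phi\|_{L^2(H)}^2.$$

Integrating $\frac{\mathrm d}{\mathrm dt}\|\phi\|_H^2=2\langle\phi_t,\phi\rangle_{V',V}$ gives $\|\phi(t)\|_H^2\le(1+T^{-1})\|\phi\|_{W_\mu}^2$. Therefore (2.2) implies

$$|\phi|\le|\phi|_\mu\le C\|\phi\|_{W_\mu},\qquad|b_0(\phi,\psi)|+|b_0(\psi,\phi)|\le C\|\phi\|_{W_\mu}|\psi|_\mu.\tag{4.5}$$

Also $|b_1(\phi,\psi)|\le|\phi||\psi|$. Here and below, $C$ is independent of $\mu$ and $X$.

Let $\mathcal F:W(0,T)\to\mathbb X$ be the Galerkin projection, defined by $b(\mathcal F\phi,\psi)=b(\phi,\psi)$ for all $\psi\in\mathbb X$. The next lemma is related to the estimates with half a time derivative in [5]. It needs no bound on $P$ in the norm of $V$.

**Lemma 4.6.** *For all $\varrho,\rho\in W(0,T)$,*

$$|\varrho-\mathcal F\varrho|\le C\|\varrho\|_{W_\mu},\qquad|b(\varrho-\mathcal F\varrho,\rho)|\le C\|\varrho\|_{W_\mu}\|\rho\|_{W_\mu}.$$

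*Proof.* Write $\mathcal F\varrho=\vartheta_0+\vartheta_1$, where $\vartheta_i\in\mathbb X$ solves $b(\vartheta_i,\psi)=b_i(\varrho,\psi)$ for all $\psi\in\mathbb X$. Testing with $\vartheta_1$ gives $|\vartheta_1|\le|\varrho|$.

The function $\vartheta_0$ solves $(\vartheta_0)_t+A_X\vartheta_0=(P\varrho)_t$ with $\vartheta_0(0)=P\varrho(0)$. With $\zeta(t)=\int_0^t\vartheta_0\,\mathrm ds$ this becomes $\vartheta_0+A_X\zeta=P\varrho$. Testing with $\vartheta_0=\zeta_t$ gives

$$\|\vartheta_0\|_{L^2(H)}^2+\tfrac12\|\zeta(T)\|_V^2=\langle\varrho,\vartheta_0\rangle_{L^2(H)}.$$

Hence $\|\vartheta_0\|_{L^2(H)}\le\|\varrho\|_{L^2(H)}$. By (4.5),

$$|\vartheta_0|_\mu^2=b_0(\varrho,\vartheta_0)+\mu\|\vartheta_0\|_{L^2(H)}^2\le C\|\varrho\|_{W_\mu}|\vartheta_0|_\mu+\|\varrho\|_{W_\mu}^2.$$

So $|\vartheta_0|_\mu\le C\|\varrho\|_{W_\mu}$, and the first claim follows.

Let $\theta_0\in\mathbb X$ solve $b(\psi,\theta_0)=b_0(\psi,\rho)$ for all $\psi\in\mathbb X$. The substitution $t\mapsto T-t$ interchanges the arguments of $b_0$, so the preceding argument gives $|\theta_0|\le C\|\rho\|_{W_\mu}$. Moreover, $b_0(\vartheta_1,\rho)=b(\vartheta_1,\theta_0)=b_1(\varrho,\theta_0)$. Consequently,

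$$b(\varrho-\mathcal F\varrho,\rho)=b(\varrho-\vartheta_0,\rho)-b_1(\vartheta_1,\rho)-b_1(\varrho,\theta_0).$$

By (4.5), each term on the right is bounded in modulus by $C\|\varrho\|_{W_\mu}\|\rho\|_{W_\mu}$. ☐

Let $N_X$ be the orthogonal projection in $V_\mu$ onto the orthogonal complement of $X$. For a unit vector $v\in\mathcal U$ define $\omega_X(v)\ge1$ by

$$\omega_X(v)^2=1+\mu^r\Big(\|N_Xy[v]\|_{L^2(V_\mu)}^2+\|N_Xp[v]\|_{L^2(V_\mu)}^2\Big).$$

**Lemma 4.7.** *Assume $(\mathbf B_r)$. For all unit vectors $v,\tilde v\in\mathcal U$,*

$$|\langle E^Xv,\tilde v\rangle|\le C\mu^{-r}\omega_X(v)\,\omega_X(\tilde v).$$

*Proof.* Let $x$ be $y[v]$ or $p[v]$. We first construct $\chi\in\mathbb X$ with

$$\|x-\chi\|_{W_\mu}\le C\mu^{-r/2}\omega_X(v).\tag{4.6}$$

Let $\Pi$ be the $L^2(0,T)$-orthogonal projection onto the span of the functions $\cos(n\pi t/T)$ with $0\le n\pi/T\le\mu$. Parseval's identity for cosine and sine series gives $\|(\Pi\xi)'\|_{L^2}\le\mu\|\xi\|_{L^2}$. For $\xi\in H^1(0,T)$ it also gives

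$$\|\xi-\Pi\xi\|_{L^2}\le\min\{\|\xi\|_{L^2},\mu^{-1}\|\xi'\|_{L^2}\},\qquad\|(\xi-\Pi\xi)'\|_{L^2}\le\|\xi'\|_{L^2}.$$

Let $\Pi$ act on the time variable, and take $\chi=\Pi(x-N_Xx)\in\mathbb X$. Then $x-\chi=(x-\Pi x)+\Pi N_Xx$. Since $\mu^2/(\mu+\mu_i)\le\mu+\mu_i$, we have $\|\Pi N_Xx\|_{W_\mu}^2\le2\|N_Xx\|_{L^2(V_\mu)}^2$. Furthermore,

$$\begin{aligned}\|x-\Pi x\|_{W_\mu}^2&\le\sum_{\mu_i<\mu}3\mu^{-1}\|x_i'\|_{L^2}^2+\sum_{\mu_i\ge\mu}\Big(2\mu_i\|x_i\|_{L^2}^2+\mu_i^{-1}\|x_i'\|_{L^2}^2\Big)\\&\le3\mu^{-r}\sum_i\Big(\mu_i^{1+r}\|x_i\|_{L^2}^2+\mu_i^{r-1}\|x_i'\|_{L^2}^2\Big).\end{aligned}$$

Lemma 2.1 now gives (4.6).

Put $\eta=y[v]-\mathcal Fy[v]$ and $\tilde\eta=y[\tilde v]-\mathcal Fy[\tilde v]$. Since $\langle Q^Xv,\tilde v\rangle=\Theta(\mathcal Fy[v],\mathcal Fy[\tilde v])$, the adjoint equation yields

$$\langle E^Xv,\tilde v\rangle=\Theta(\eta,\tilde\eta)+b(\eta,p[\tilde v])+b(\tilde\eta,p[v]).$$

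The operator $I-\mathcal F$ and the functionals $b(\eta,\cdot)$, $b(\tilde\eta,\cdot)$ vanish on $\mathbb X$. Hence the right-hand side is unchanged if we subtract from each of $y[v],y[\tilde v],p[v],p[\tilde v]$ its approximation (4.6). Lemma 4.6 then bounds all three terms. ☐

We now consider the steps $s_j=u_{j+1}-u_j$, and we put

$$\Lambda(\mu)=\prod_{i=1}^\infty\max\{1,\mu/\mu_i\}.$$

Only finitely many factors differ from one.

**Lemma 4.8.** *Assume $(\mathbf B_r)$, $m=\infty$, and $\varepsilon_k\le\varepsilon$ for all $k$. If $\|s_j\|>\mu\varepsilon$ for $0\le j\le n$, then*

$$\|s_n\|\le C\Lambda(\mu)^4\,(C\mu^{-r})^n\|s_0\|.$$

*Proof.* Let $v_j=s_j/\|s_j\|$. Define nonnegative trace class operators on $V_\mu$ by

$$\mathcal C_j\phi=\mu^r\int_0^T\langle\phi,y[v_j]\rangle_\mu\,y[v_j]+\langle\phi,p[v_j]\rangle_\mu\,p[v_j]\,\mathrm dt.$$

We sum even and odd indices separately, setting $\Sigma_{-2}=\Sigma_{-1}=0$ and $\Sigma_j=\Sigma_{j-2}+\mathcal C_j$. Define $g_j\ge1$ by

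$$g_j^2=1+\operatorname{tr}\big((I+\Sigma_{j-2})^{-1}\mathcal C_j\big).$$

*Step 1: for $i\ge0$ and $0\le j\le\min\{i+1,n\}$ we have $\omega_{X_i}(v_j)\le Cg_j$.*

Write $N=N_{X_i}$. Since $\|\phi\|_\mu^2\le(1+c_V^2\mu)\|\phi\|_V^2$, identity (3.1) gives

$$\sum_{l=0}^i\Big(\|Ny(u_l)\|_{L^2(V_\mu)}^2+\|Np(u_l)\|_{L^2(V_\mu)}^2\Big)\le(1+c_V^2\mu)\varepsilon^2.$$

The operator $\Sigma_{j-2}$ involves only directions $v_l$ with $l+1\le i$. For these, $y[v_l]=(y(u_{l+1})-y(u_l))/\|s_l\|$, and likewise for $p$. The assumption on the steps therefore gives

$$\operatorname{tr}(N\Sigma_{j-2}N)\le\frac{4\mu^r(1+c_V^2\mu)\varepsilon^2}{\min_{l\le n}\|s_l\|^2}\le4(1+c_V^2).$$

Hence $\|N(I+\Sigma_{j-2})^{1/2}\|^2=\|N(I+\Sigma_{j-2})N\|\le C$ in the operator norm of $V_\mu$. This means that

$$\|N\phi\|_\mu^2\le C\big\langle(I+\Sigma_{j-2})^{-1}\phi,\phi\big\rangle_\mu\qquad\text{for all }\phi\in V.$$

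Insert $\phi=y[v_j](t)$ and $\phi=p[v_j](t)$, and integrate in time.

*Step 2: for $1\le j\le n$ we have $\|s_j\|\le C\mu^{-r}g_{j-1}g_j\|s_{j-1}\|$.*

The optimality conditions for $u_{j+1}$ and $u_j$ give $\langle G_j(u_{j+1}),s_j\rangle\le0\le\langle G_{j-1}(u_j),s_j\rangle$. Therefore

$$\begin{aligned}\sigma\|s_j\|^2&\le\langle G_j(u_{j+1})-G_j(u_j),s_j\rangle\le\langle G_{j-1}(u_j)-G_j(u_j),s_j\rangle\\&=\langle D_{j-1}(u_{j-1})-D_j(u_j)+E_{j-1}s_{j-1},s_j\rangle.\end{aligned}$$

Proposition 3.2, Lemma 4.7 and Step 1 with $i=j-1$ yield

$$\sigma\|s_j\|\le2c_G\varepsilon+C\mu^{-r}g_{j-1}g_j\|s_{j-1}\|.$$

The first term can be absorbed into the second, because $\varepsilon\le\mu^{-1}\|s_{j-1}\|\le\mu^{-r}\|s_{j-1}\|$.

*Step 3: we have $\prod_{j=0}^ng_j^2\le\Lambda(\mu)^4e^{C(n+1)}$.*

We use the Fredholm determinant, which is multiplicative and continuous in the trace norm [17, Chapter 3]. For a nonnegative trace class operator $K$ and any orthonormal basis $\{\phi_i\}$ of $V_\mu$,

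$$1+\operatorname{tr}K\le\det(I+K)\le\prod_i\big(1+\langle K\phi_i,\phi_i\rangle_\mu\big).$$

The upper bound is Hadamard's inequality, extended by finite sections. The lower bound, applied to $K=(I+\Sigma_{j-2})^{-1/2}\mathcal C_j(I+\Sigma_{j-2})^{-1/2}$, gives $g_j^2\le\det(I+\Sigma_j)/\det(I+\Sigma_{j-2})$. Thus

$$\prod_{j=0}^ng_j^2\le\det(I+\Sigma_{n-1})\det(I+\Sigma_n).$$

Now take $\phi_i=(\mu+\mu_i)^{-1/2}\varphi_i$, and put $c_{ji}=\mu_i^{1+r}\big(\|y[v_j]_i\|_{L^2}^2+\|p[v_j]_i\|_{L^2}^2\big)$. Lemma 2.1 gives $\sum_ic_{ji}\le C$, and

$$\langle\mathcal C_j\phi_i,\phi_i\rangle_\mu=\frac{\mu^r(\mu+\mu_i)}{\mu_i^{1+r}}\,c_{ji}\le2\max\{1,\mu/\mu_i\}^2c_{ji}.$$

So each of the two determinants is at most

$$\Lambda(\mu)^2\prod_i\Big(1+2\sum_{j=0}^nc_{ji}\Big)\le\Lambda(\mu)^2e^{C(n+1)}.$$

The lemma follows by multiplying the inequalities of Step 2 and applying Step 3. ☐

**Theorem 4.9.** *Assume $(\mathbf B_r)$ with $r\in(0,1]$. Let Algorithm 3.3 be run with $m=\infty$, with any of the three variants, and with $\varepsilon_k\le\varepsilon$ for all $k$. Then, for all $\mu\ge1$ and $k\ge1$,*

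$$\|\bar u-u_k\|\le C\varepsilon+C\Lambda(\mu)^4\mu^{k_\mu}\,(C\mu^{-r})^k\,\|\bar u-u_0\|,\qquad k_\mu=\Big\lceil\frac{\ln\mu}{\ln(1/q)}\Big\rceil.\tag{4.7}$$

*If in addition $\mu_i\ge c_0i^\beta$ for all $i$, with $c_0,\beta>0$, then*

$$\|\bar u-u_k\|\le C\varepsilon+\big(C_*k^{-r\beta}\big)^k\,\|\bar u-u_0\|\qquad\text{for all }k\ge1,\tag{4.8}$$

*where $C_*$ depends only on $c_0$, $\beta$ and the quantities that determine $C$.*

*Proof.* If $e_0\le\varepsilon$ or $k\le k_\mu$, then (4.7) follows from (4.4) with $j=0$. Otherwise put $n=k-k_\mu-1\ge0$. Since $e_0>\varepsilon$, estimate (4.4) gives $\|s_0\|\le e_0+e_1\le Ce_0$.

Either one of the steps $s_0,\dots,s_n$ has norm at most $\mu\varepsilon$, or Lemma 4.8 applies. In both cases there is an index $j\le n$ with

$$\|s_j\|\le\mu\varepsilon+C\Lambda(\mu)^4(C\mu^{-r})^ne_0.$$

By (4.3), (3.2) and Proposition 3.2, $\sigma e_{j+1}\le c_G\varepsilon+L\|s_j\|$.

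The remaining steps remove the factor $\mu$ in front of $\varepsilon$. Indeed, $q^{k-j-1}\le q^{k_\mu}\le\mu^{-1}$, so Proposition 4.3, started at the index $j+1$, gives

$$e_k\le C\varepsilon+C\mu^{-1}e_{j+1}\le C\varepsilon+C\Lambda(\mu)^4C^n\mu^{-1-rn}e_0.$$

Since $-1-rn\le k_\mu-rk$, this proves (4.7).

For (4.8) choose $\mu=k^\beta$ and put $K=c_0^{-1/\beta}k$. If $M$ eigenvalues of $A$ lie below $\mu$, then

$$\Lambda(\mu)\le\big(K^M/M!\big)^\beta\le e^{\beta K}.$$

Moreover, $\ln(\mu^{k_\mu})=O(1+\ln^2k)$. Both factors in (4.7) thus grow at most exponentially in $k$ and can be absorbed into $C_*^k$. ☐

**Remark 4.10.**

a) Since $\mu$ is arbitrary in (4.7), the influence of $u_0$ decays faster than any geometric sequence as soon as $r>0$. No growth condition on the $\mu_i$ is needed for this.

b) Under the assumptions of (4.8), and for fixed $u_0$, the error reaches the level $C\varepsilon$ after $O\big(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\big)$ solves of the full state and adjoint equations. No strict complementarity or other structure of $\mathcal U_{\mathsf{ad}}$ is used.

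c) Let $A=-\Delta+1$ with $V=H^1(\Omega)$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. Then $\beta=2/d$. Distributed $L^2$ controls give $r=1$ and the rate $(Ck^{-2/d})^k$. By the trace theorem, $L^2$ Neumann boundary controls satisfy $(\mathbf B_r)$ for every $r<1/2$. ◊

### 4.3. Fixed rank and fixed memory

Theorems 4.4 and 4.9 are stated in terms of the eigenvalues that the algorithm computes, and they do not bound the ranks. We now fix the rank and compare with the optimal snapshots. Let $\bar\lambda_i$ and $\bar V^\ell$ be the eigenvalues and POD spaces of Variant II for the single reference control $\bar u$.

**Theorem 4.11.** *Assume $(\mathbf B_1)$, and let $m\in\mathbb N$ satisfy $8\kappa^3q^m\le1$. There is an $n\in\mathbb N$, depending only on $m$, the sequence $\{\mu_i\}$ and the quantities that determine $C$, with the following property. For every $\ell\ge n$ and $u_0\in\mathcal U$, Algorithm 3.3 with Variant II, memory $m$ and ranks $\ell_k=\ell$ satisfies*

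$$\|\bar u-u_k\|\le\frac{8\kappa^2c_G\sqrt m}\sigma\Big(\sum_{i>\ell-n}\bar\lambda_i\Big)^{1/2}+6\kappa^3\,2^{-k/(2m)}\|\bar u-u_0\|\qquad\text{for all }k\ge0.$$

*Proof.* Let $\bar\varepsilon^2=\sum_{i>\ell-n}\bar\lambda_i$, where $n$ is chosen below. The space

$$Y=\bar V^{\ell-n}+\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$$

has dimension at most $\ell$. We measure distances to $L^2(Y)^2$ in the norm of $L^2(V)^2$. The pair $(y(\bar u),p(\bar u))$ has distance at most $\bar\varepsilon$. By Lemma 2.1 with $r=1$, the pair $(y[u_l-\bar u],p[u_l-\bar u])$ has distance at most $C\mu_{n+1}^{-1/2}e_l$. The optimality of the POD space $X_i$ therefore gives

$$\varepsilon_i\le\sqrt m\,\Big(\bar\varepsilon+C\mu_{n+1}^{-1/2}\max_{\max\{0,i-m+1\}\le l\le i}e_l\Big).$$

For $k\ge1$ put $j=\max\{0,k-m\}$ and $\hat e_k=\max\{e_l:\max\{0,k-2m\}\le l<k\}$. If $j\le l\le i<k$, then $u_l$ is a reference control for $X_i$. With $C_1=4\kappa^2c_G\sqrt m/\sigma$, Propositions 3.2 and 4.3 yield

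$$e_k\le C_1\bar\varepsilon+C_1C\mu_{n+1}^{-1/2}\hat e_k+2\kappa^3q^{k-j}e_j.$$

Choose $n$ so that $C_1C\mu_{n+1}^{-1/2}\le1/4$.

Let $t_k=6\kappa^32^{-k/(2m)}e_0$. We show by induction that $e_k\le2C_1\bar\varepsilon+t_k$, which is clear for $k=0$. The induction hypothesis gives $\hat e_k\le2C_1\bar\varepsilon+2t_k$. If $k\ge m$, the choice of $m$ gives

$$e_k\le C_1\bar\varepsilon+\tfrac12\hat e_k\le2C_1\bar\varepsilon+t_k.$$

If $k<m$, then $2\kappa^3e_0\le t_k/2$, and so

$$e_k\le C_1\bar\varepsilon+\tfrac14\hat e_k+\tfrac12t_k\le2C_1\bar\varepsilon+t_k.\qquad☐$$

## 5. Examples

### 5.1. Optimality of the rates

**Example 1.** Let $A$, $T$, $\sigma$, $\alpha_1$ and $r\in[0,1]$ be arbitrary, and let $\alpha_2>0$. We construct a problem satisfying $(\mathbf B_r)$ for which Algorithm 3.3, started at $u_0=0$, obeys

$$\|\bar u-u_k\|\ge\prod_{i=1}^{k+1}c\,\mu_i^{-r}\qquad\text{for all }k\ge0,\tag{5.1}$$

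with $c>0$ independent of $k$. This holds for every applicable variant, every memory and all ranks.

Define

$$f_i(t)=\mu_i^{1-r/2}e^{-\mu_i(T-t)},\qquad h_i(t)=\mu_i^{-r/2}e^{-\mu_iT}\sinh(\mu_it).$$

Then $h_i'+\mu_ih_i=f_i$, $h_i(0)=0$, and $\|f_i\varphi_i\|_{L^2(H_{r-1})}^2\le1/2$. Let $\mathcal U=\mathcal U_{\mathsf{ad}}$ be the space of square summable sequences $u=(u^{(i)})_{i\ge1}$, and set

$$\mathcal Bu=u^{(1)}f_1\varphi_1+\sum_{i\ge2}\big(u^{(i)}-u^{(i-1)}\big)f_i\varphi_i.$$

Condition $(\mathbf B_r)$ holds with norm at most $\sqrt2$. Take $y_\circ=0$, $z_1=h_1\varphi_1$ and $z_2=h_1(T)\varphi_1$. With the convention $u^{(0)}=1$,

$$\hat J(u)=\frac12\sum_{i\ge1}\nu_i\big(u^{(i)}-u^{(i-1)}\big)^2+\frac\sigma2\|u\|^2,\qquad\nu_i=\Theta(h_i\varphi_i,h_i\varphi_i).$$

The $\nu_i$ are bounded, and $\nu_i\ge\frac{\alpha_2}4(1-e^{-2\mu_1T})^2\mu_i^{-r}$.

Replacing the components of $u$ by their absolute values does not increase $\hat J$, so $\bar u^{(i)}\ge0$ by uniqueness. The optimality condition reads

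$$(\sigma+\nu_i+\nu_{i+1})\bar u^{(i)}=\nu_i\bar u^{(i-1)}+\nu_{i+1}\bar u^{(i+1)}.$$

It follows that $\bar u^{(i)}\ge c\mu_i^{-r}\bar u^{(i-1)}$ for all $i\ge1$.

We claim that $u_k^{(i)}=0$ for $i>k$. This is true for $k=0$. If it holds for $u_0,\dots,u_k$, then all their snapshots take values in $\operatorname{span}\{\varphi_1,\dots,\varphi_{k+1}\}$, and this space contains $X_k$. Hence $u_{k+1}=\sigma^{-1}\mathcal B^\star p^{X_k}(u_{k+1})$ has no nonzero components beyond the index $k+1$. This proves the claim. Therefore $e_k\ge\bar u^{(k+1)}$, and (5.1) follows.

The snapshots are smooth and span finite-dimensional spaces, so the ranks can be chosen such that $\varepsilon_k=0$ for all $k$. For $r=0$, (5.1) gives $e_k\ge c^{k+1}$. Thus no superlinear rate holds in the generality of Theorem 4.4. For $r>0$ and $\mu_i\le c_1i^\beta$, the inequality $(k+1)!\le(2k)^k$ gives

$$\|\bar u-u_k\|\ge\big(c_*k^{-r\beta}\big)^k\|\bar u-u_0\|\qquad\text{for all }k\ge1,$$

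with some $c_*>0$. This matches (4.8) up to the value of the constant. We do not know whether the exponent $r\beta$ is optimal when $\alpha_2=0$. ◊

### 5.2. The need for memory

**Example 2.** Let $\mu_1=\mu_2$ and $\sigma<1$. Choose a smooth function $h$ with $h(0)=0$ and $\Theta(h\varphi_1,h\varphi_1)=1$. Let $y_\circ,z_1,z_2$ vanish, and set

$$\mathcal U=\mathbb R^2,\qquad\mathcal U_{\mathsf{ad}}=\{(1,\xi):\xi\in\mathbb R\},\qquad\mathcal Bu=(h'+\mu_1h)\big(u^{(1)}\varphi_1+u^{(2)}\varphi_2\big).$$

Then $\hat J(u)=\frac{1+\sigma}2\|u\|^2$ and $\bar u=(1,0)$.

Run Algorithm 3.3 with $m=1$, any variant, positive ranks, and $u_0=(1,\xi_0)$ with $\xi_0\ne0$. All snapshots of $u_k=(1,\xi_k)$ are multiples of $\varphi_1+\xi_k\varphi_2$. This vector therefore spans $X_k$, and $\varepsilon_k=0$. The reduced cost is

$$\hat J^{X_k}(1,\xi)=\frac{(1+\xi_k\xi)^2}{2(1+\xi_k^2)}+\frac\sigma2(1+\xi^2),$$

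so that

$$\xi_{k+1}=-\frac{\xi_k}{\sigma+(1+\sigma)\xi_k^2}.$$

No $\xi_k$ vanishes, and $|\xi_{k+1}|>|\xi_k|$ whenever $\xi_k^2<(1-\sigma)/(1+\sigma)$. Hence $u_k$ does not converge to $\bar u$, however close $u_0\ne\bar u$ is, although every truncation error is zero.

Thus the neglected eigenvalues of a single nonoptimal reference control do not bound the control error. The example also shows that Theorems 4.4, 4.9 and 4.11 fail if only the latest snapshots are kept. ◊
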